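\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bit}{\mathsf{Bit}}
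\newcommand{\HullAvg}{\mathsf{HullAvg}}
\newcommand{\Locate}{\mathsf{Locate}}
\newcommand{\LocalAvg}{\mathsf{LocalAvg}}
\newcommand{\ProjectAvg}{\mathsf{ProjectAvg}}
\newcommand{\Center}{\mathsf{Center}}

\title{HullAvg: Locally Private Aggregation in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private aggregation asks for a point close to a cluster of sensitive points, with an error that scales with the spread of the cluster and not with the size of the domain. Without a trusted curator, about $d/\eps^2$ users suffice in $d$-dimensional Euclidean space. For a general norm, the reduction to the Euclidean case needs about $d^2/\eps^2$.

We show that $\tilde O(d/\eps^2)$ users suffice in \emph{every} norm, which is optimal in every norm up to logarithmic factors. Each user sends three bits, and the error in estimating the average is $1+\eta$ times the mean distance of the points from their geometric median. The factor $1$ is a threshold: any smaller constant can require $\Omega(d^2/\eps^2)$ users. We also determine how much interaction is needed. With $t$ rounds and error $O(t)$ times the radius of the cluster, the worst norm requires $d^{1+2^{-\Theta(t)}}/\eps^2$ users. In particular, $\Theta(\log\log d)$ rounds are necessary and sufficient for a nearly linear number of users and a polylogarithmic approximation. Convexity is essential: in general metric spaces of the same dimension the number of users can be exponential.
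\end{abstract}

\section{Introduction}

Many private algorithms end with an aggregation step. Each of $n$ parts of the data yields a non-private estimate $x_i\in\R^d$, these estimates are expected to lie close together, and one must privately release a point near them \cite{NRS07}. The location of the cluster is unknown, and noise calibrated to the whole domain would destroy the answer. The $\mathsf{FriendlyCore}$ framework of Tsfadia, Cohen, Kaplan, Mansour and Stemmer \cite{TCKMS22} removes outliers in a stable way, after which it suffices to add noise calibrated to the diameter of the cluster.

Their filter works in any metric space, but two restrictions remain. The filter compares pairs of points, so it needs a trusted curator. And the step that follows it must be designed for the geometry at hand; their averaging algorithm is Euclidean. Yet the accuracy of an estimator is often stated in another norm, such as a matrix norm or a transportation distance.

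We remove both restrictions for normed spaces. We work with \emph{local} differential privacy (LDP) \cite{KLNRS11}, in which user $i$ holds $x_i$ and trusts nobody. In Euclidean space $\tilde O(d/\eps^2)$ users suffice for error proportional to the radius $r$ of the cluster. A general norm can be replaced by the Euclidean norm of its John ellipsoid, at a distortion of $\sqrt d$. This gives either error $\sqrt d\cdot r$, or error $O(r)$ with $\tilde O(d^2/\eps^2)$ users. To our knowledge, no better bound for general norms has been published. The quadratic cost is unavoidable for accurate mean estimation in $\ell_1$ \cite{DJW18}. We show that aggregation never has to pay it.

\subsection{Our Results}

For a database $\cD=(x_1,\dots,x_n)$ in a normed space, let
\[
\Avg(\cD)=\frac1n\sum_{i}x_i,\qquad \dev(\cD)=\min_{c\in\R^d}\ \frac1n\sum_i\norm{x_i-c}.
\]
The deviation $\dev(\cD)$ is at most the radius of any ball that contains $\cD$.

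\begin{theorem}[Aggregation in every norm, informal]\label{thm:intro-main}
For every norm on $\R^d$ and every constant $\eta>0$ there is an $\eps$-LDP protocol for $n=\tilde O(d\log(\Lambda/\tau)/\eps^2)$ users that, on any database of points of norm at most $\Lambda$, outputs with probability $0.9$ a point $\hat y$ with
\[
\norm{\hat y-\Avg(\cD)}\le(1+\eta)\,\dev(\cD)+\tau .
\]
In every norm, $\Omega(d\log(\Lambda/\tau)/\eps^2)$ users are necessary.
\end{theorem}

The protocol (Theorem~\ref{thm:main}) is not told $\dev(\cD)$, and its computation consists of polynomially many convex optimization problems over the norm. A variant tolerates a constant fraction of arbitrary outliers. Two features of the statement cannot be relaxed. If $1+\eta$ is replaced by $1-\eta$, the cost becomes quadratic in $d$ (Proposition~\ref{prop:l1}). If the normed space is replaced by a metric space with $2^d$ points, whose doubling dimension is therefore at most $d$, the cost can be exponential in $d$ for any constant approximation (Proposition~\ref{prop:metric}).

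The protocol above speaks to the users one at a time. Our second result describes what can be done in few rounds.

\begin{theorem}[Rounds of interaction, informal]\label{thm:intro-rounds}
Suppose that the points lie in an unknown ball of known radius $r$.
\begin{enumerate}
\item In every norm, $2t$ rounds and $\tilde O(d^{1+1/(2^t-1)}/\eps^2)$ users suffice for error $(2t+1)r$.
\item Let $t\le\frac12\log_6\ln d$ and $A=d^{6^{-t}/12}$. There is a norm in which no $t$-round protocol with $Ad/\eps^2$ users achieves error $Ar$.
\end{enumerate}
\end{theorem}

Thus for $\tilde O(d/\eps^2)$ users and error $r\cdot\mathrm{polylog}(d)$, the round complexity in the worst norm is $\Theta(\log\log d)$. The lower bound allows every user to speak in every round, with messages of any length.

\paragraph{The main idea.}
Let $K$ be the unit ball. No Euclidean ball $B_2$ approximates every $K$ well. There is, however, a Euclidean structure in which a standard \emph{Gaussian} vector has length $\tilde O(\sqrt d)$ in both the norm and its dual. Our basic tool, $\HullAvg$, works with the auxiliary norm whose unit ball is $\conv(K\cup B_2)$. It first computes a geometric median $\bar y$ for this auxiliary norm. The gradients are short in the Euclidean sense, so they can be privatized with Gaussian-like noise, and the damage is governed by the dual norm of that noise.

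The point $\bar y$ may still be far from the data. But each user can now write $x_i-\bar y=u_i+v_i$, where $\norm{u_i}$ is on average at most about $\dev(\cD)$ and $v_i$ has bounded Euclidean length. We discard the $u_i$ and privately average the $v_i$. This time the damage is governed by the primal norm of the noise.

For few rounds we use a different loop. Each user projects the server's last estimate onto a ball around her own point, and the projections are averaged by a Euclidean protocol. Each repetition takes the square root of their Euclidean spread. The lower bound constructs a norm whose unit ball contains layers of long vectors. Each layer looks like Gaussian noise to anyone who does not yet know the center of the cluster well enough, and a round can peel off only one layer.

\subsection{Example Applications}

\paragraph{Estimation without a curator.}
Suppose that some estimator recovers a $d$-dimensional parameter from $m$ samples, up to error $\alpha$ in some norm. Then $\tilde O(d/\eps^2)$ users, each holding $m$ samples and sending one bit, can recover it up to error $O(\alpha)$ with user-level LDP (Corollary~\ref{cor:blackbox}). The estimator is a black box and may be biased.

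\paragraph{Geometric median.}
The same number of users yields a $(3+\eta)$-approximate geometric median in every norm (Corollary~\ref{cor:median}).

\subsection{Related Work}

Euclidean aggregation with a curator is well understood \cite{NSV16,TCKMS22,NME22,HSU24}. In a general norm one can follow $\mathsf{FriendlyCore}$ with the $K$-norm mechanism \cite{HT10}, using $\tilde O(d/\eps)$ points. For constant $\eps$ and polynomial $\Lambda/\tau$, we match that count up to logarithms with no curator. Afzali, Ashtiani and Smith \cite{AAS26} obtain a stronger, convex-hull guarantee in the central model, at a cost of order $d^{2.5}$. In the local model, adapting to the spread of the data has been studied on the line, in Euclidean space and for discrete distributions \cite{NS18,JKMW19,GDD22,ALS23}. Mean estimation in general norms has been studied in the closely related statistical query model \cite{FGV17,LNRW19}, where the cost depends strongly on the norm.

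Several of our ingredients are known. The one-bit randomizer is a Gaussian version of that of \cite{DJW18}. The optimization step is follow-the-perturbed-leader \cite{KV05}, with a potential in the style of \cite{RSS12}. Gaussian width was used for private optimization in \cite{TTZ14}, and the Euclidean structure that we use appears in the privacy lower bounds of \cite{KN17}. Reducing noise by projection is due to \cite{NTZ13}, with a local version in \cite{BBNS19}. In those works the server projects onto a public set, whereas here each user projects onto a secret one. Avoiding John's $\sqrt d$ loss for all norms at once is also the theme of \cite{ANNRW18,Nao21}.

The power of interaction in LDP is studied in \cite{JMNR19}, and a $\log\log$ number of rounds also arises in hypothesis selection \cite{GKKNWZ20}. Our lower bounds use information inequalities in the style of \cite{DR19,BCO20}, and a Gaussian analogue of random Cayley graphs \cite{AR94}.

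\section{Preliminaries}

\subsection{Notation}

We fix a norm $\norm{\cdot}$ on $\R^d$, with unit ball $K$ and dual norm $\norm{z}_*=\max_{y\in K}\ip{y,z}$. We write $B(y,R)=y+RK$. The Euclidean norm is $|\cdot|$, its unit ball is $B_2$, and $Z,Z',Z_i$ denote independent standard Gaussian vectors. The letter $C$ denotes a large enough absolute constant, which may change between occurrences. Throughout, $0<\eps\le1$.

Let $\clip_{y,R}(x)=y+(x-y)\min\{1,R/\norm{x-y}\}$. If $\norm{c-y}\le R$, clipping moves $x$ by $(\norm{x-y}-R)_+\le\norm{x-c}$. Hence
\begin{equation}\label{eq:clip}
\norm{\clip_{y,R}(x)-c}\le2\min\{\norm{x-c},R\}.
\end{equation}

\subsection{Local Differential Privacy}

\begin{definition}[LDP \cite{KLNRS11,JMNR19}]
In each round of a protocol, every user sends a message from a finite alphabet, or stays silent. The message depends on her point, her private coins, the public coins, and the messages of earlier rounds. The output is a function of the transcript and the public coins. The protocol is \emph{$\eps$-LDP} if, for every fixing of the public coins, replacing one user's point changes the probability of each transcript by a factor of at most $e^\eps$.
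\end{definition}

All of the server's random choices are public coins. Put
\[
\kappa=\frac{e^\eps-1}{e^\eps+1},\qquad s=\frac{\sqrt{\pi/2}}{\kappa},\qquad\text{so that } 1\le s\le C/\eps .
\]
In our protocols every message is a fresh random sign whose mean lies in $[-\kappa,\kappa]$, whatever the input. A protocol in which each user sends at most one such sign is $\eps$-LDP, because $(1+\kappa)/(1-\kappa)=e^\eps$.

\subsection{Facts from Geometry and Probability}

\begin{fact}[The $\ell$-position; \cite{FT79} and {\cite[Chapters 2--3]{Pis89}}]\label{fact:position}
After a linear change of coordinates that depends only on the norm, $\E\norm{Z}\cdot\E\norm{Z}_*\le Cd\ln(2d)$.
\end{fact}

Rescaling makes the two factors equal. In all upper bounds we therefore assume that
\[
\E\norm{Z}\le\omega,\qquad \E\norm{Z}_*\le\omega,\qquad\text{where } \omega=C\sqrt{d\ln(2d)}\ge1 .
\]
Since $\norm{v}\,\E\norm{Z}_*\ge\E|\ip{Z,v}|=\sqrt{2/\pi}\,|v|$, every $v$ satisfies
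\begin{equation}\label{eq:radius}
|v|\le2\omega\norm{v}.
\end{equation}

\begin{fact}[Sampling]\label{fact:sampling}
Let $Y$ be a ball of radius at most $2$ in a $d$-dimensional normed space, and let $f_1,\dots,f_n\colon Y\to[-3,3]$ be $1$-Lipschitz. If $S\subseteq[n]$ is a uniformly random set of a given size at least $n/2$, then
\[
\E\sup_{y\in Y}\Big|\frac1{|S|}\sum_{i\in S}f_i(y)-\frac1n\sum_{i\in[n]}f_i(y)\Big|\le C\sqrt{d/n}.
\]
\end{fact}
\begin{proof}
By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, the process is $C/\sqrt n$-subgaussian at each point, and its increments are $C\norm{y-y'}/\sqrt n$-subgaussian. For $\theta\le2$, the set $Y$ is covered by $(6/\theta)^d$ balls of radius $\theta$. Apply Dudley's entropy bound \cite[Chapter 13]{BLM13}.
\end{proof}

\subsection{A One-Bit Randomizer}

\begin{algo}[$\Bit$]\leavevmode

\noindent Input: A user's vector $v$ with $|v|\le1$.

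\noindent Operation: The server draws a public $Z$. The user sends a sign $b$ with mean $\kappa|v|\,\mathrm{sign}\ip{Z,v}$. The result is $W=sbZ$.
\end{algo}

\begin{claim}[Utility of $\Bit$]\label{claim:bit}
We have $\E[\Bit(v)]=v$. If $v_1,\dots,v_m$ are fixed and $W_i=\Bit(v_i)$ are independent, then $e=\frac1m\sum_i(W_i-v_i)$ satisfies $\E\norm{e}\le2s\omega/\sqrt m$ and $\E\norm{e}_*\le2s\omega/\sqrt m$.
\end{claim}
\begin{proof}
The first part follows from $|v|\,\E[Z\,\mathrm{sign}\ip{Z,v}]=\sqrt{2/\pi}\,v$. By symmetrization, the expectation of any norm of $e$ is at most twice that of $\frac1m\sum_i\chi_iW_i$, where the $\chi_i$ are independent uniform signs. The vectors $\chi_ib_iZ_i$ are independent standard Gaussians, so this average is distributed as $sZ/\sqrt m$.
\end{proof}

\section{Averaging in a Known Ball}\label{sec:hull}

Define the \emph{hull norm}
\[
N(z)=\min\{\norm{u}+|v| : u+v=z\}.
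\]
Its unit ball is $\conv(K\cup B_2)$. We have $N\le\norm{\cdot}$ and $N\le|\cdot|$. In particular, every subgradient of $N$ has Euclidean length at most $1$.

\begin{algo}[$\HullAvg$]\label{alg:hull}\leavevmode

\noindent Input: A database $\cD\in K^n$ with $n\ge2$.

\noindent Operation:
\begin{enumerate}
\item Order the users at random. Let $T=\lfloor n/2\rfloor$, let $S$ be the last $n-T$ users, and let $G_0=0$.
\item For $k=1,\dots,T$:
\begin{enumerate}
\item The server draws $T$ standard Gaussian vectors $\xi$. For each one it finds a maximizer of $\ip{y,\,G_{k-1}+2s\sqrt{T-k}\,\xi}$ over $y\in2K$, breaking ties by a fixed measurable rule. Let $y_k$ be the average of these maximizers.
\item The $k$th user, with point $x_{(k)}$, computes a subgradient $g_k$ of $y\mapsto N(x_{(k)}-y)$ at $y_k$. Let $W_k=\Bit(g_k)$ and $G_k=G_{k-1}-W_k$.
\end{enumerate}
\item Let $\bar y=\frac1T\sum_ky_k$. Each $i\in S$ writes $x_i-\bar y=u_i+v_i$ with $\norm{u_i}+|v_i|=N(x_i-\bar y)\le3$.
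\item Output $\hat y=\bar y+\frac3{|S|}\sum_{i\in S}\Bit(v_i/3)$.
\end{enumerate}
\end{algo}

The next theorem says that the Euclidean rate for mean estimation holds in every norm, up to a logarithmic factor and an additive $\dev(\cD)$.

\begin{theorem}[Privacy and utility of $\HullAvg$]\label{thm:hull}
$\HullAvg$ is $\eps$-LDP, and for every $\cD\in K^n$,
\[
\E\Big[\big(\norm{\hat y-\Avg(\cD)}-\dev(\cD)\big)_+\Big]\le C\sqrt{\frac{d\ln(2d)}{\eps^2n}} .
\]
\end{theorem}

The proof uses the following regret bound.

\begin{lemma}\label{lem:regret}
For every fixed $y^*\in2K$ we have $\E\sum_{k=1}^T\ip{g_k,y_k-y^*}\le8s\omega\sqrt T$.
\end{lemma}
\begin{proof}
Let $\Phi_k(G)=2\,\E\norm{G+2s\sqrt{T-k}\,Z}_*$. Condition on everything before step $k$, and let $m_k$ be the conditional mean of $y_k$. A maximizer of $\ip{\cdot,z}$ over $2K$ is a subgradient of $2\norm{\cdot}_*$ at $z$. So $m_k$ is a subgradient of $\Phi_k$ at $G_{k-1}$, and
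\[
\Delta(z)=\Phi_k(G_{k-1}+z)-\Phi_k(G_{k-1})-\ip{m_k,z}
\]
is convex and nonnegative, with $\Delta(0)=0$. Since $W_k=\pm sZ_k$ for a fresh Gaussian $Z_k$,
\[
\E\Delta(-W_k)\le\E\big[\Delta(sZ_k)+\Delta(-sZ_k)\big]=2\,\E\Delta(sZ_k)\le\E\Delta(2sZ_k)=\Phi_{k-1}(G_{k-1})-\Phi_k(G_{k-1}).
\]
Expanding the left side and using that $\Bit$ is unbiased gives
\[
\E\big[\Phi_k(G_k)+\ip{m_k,g_k}\big]\le\Phi_{k-1}(G_{k-1}).
\]
Now remove the conditioning and sum over $k$. We have $\Phi_0(0)\le4s\omega\sqrt T$ and $\E\Phi_T(G_T)\ge\E\ip{y^*,G_T}=-\E\sum_k\ip{y^*,g_k}$. Hence $\E\sum_k\ip{g_k,m_k-y^*}\le4s\omega\sqrt T$.

Finally, $y_k$ is an average of $T$ conditionally independent vectors with mean $m_k$, each of Euclidean length at most $4\omega$ by \eqref{eq:radius}. So $\E\ip{g_k,y_k-m_k}\le\E|y_k-m_k|\le4\omega/\sqrt T$. Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
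Privacy holds because each user sends one sign. For utility, let $F(y)$ and $F_S(y)$ be the averages of $N(x_i-y)$ over all users and over $S$, respectively. Let $y^*$ minimize $F$ over $2K$. A point $c$ attaining $\dev(\cD)$ lies in $2K$, since every point outside $2K$ does worse than the origin. Therefore $F(y^*)\le F(c)\le\dev(\cD)$.

Condition on the first $k-1$ users and on $y_k$. Then the $k$th user is uniform among the remaining users, and so is the user in any later position. Hence $\E F_S(y_k)=\E N(x_{(k)}-y_k)$. By convexity and Lemma~\ref{lem:regret},
\[
\E F_S(\bar y)\le\frac1T\sum_k\E N(x_{(k)}-y_k)\le\frac1T\sum_k\E\big[N(x_{(k)}-y^*)+\ip{g_k,y_k-y^*}\big]\le F(y^*)+\frac{8s\omega}{\sqrt T}.
\]
Let $U=\sup_{2K}|F_S-F|$. Fact~\ref{fact:sampling} gives $\E U\le C\sqrt{d/n}$, and so $\E[F(\bar y)-F(y^*)]\le Cs\omega/\sqrt n$.

Let $e=\frac1{|S|}\sum_{i\in S}(3\,\Bit(v_i/3)-v_i)$. Then $\hat y=\Avg(\cD_S)-\frac1{|S|}\sum_{i\in S}u_i+e$, where $\cD_S$ denotes the points of $S$. The average of $\norm{u_i}$ over $S$ is at most $F_S(\bar y)$. Consequently
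\[
\norm{\hat y-\Avg(\cD)}-\dev(\cD)\le\big[F(\bar y)-F(y^*)\big]+U+\norm{e}+\norm{\Avg(\cD_S)-\Avg(\cD)} .
\]
The four terms on the right are nonnegative, and each has expectation at most $Cs\omega/\sqrt n$. For the third term this is Claim~\ref{claim:bit}. For the fourth, apply Fact~\ref{fact:sampling} to the functions $\ip{x_i,\cdot}$ on the dual unit ball.
\end{proof}

By translating and scaling, $\HullAvg$ can be run \emph{in any known ball} $B(y,R)$. The bound of Theorem~\ref{thm:hull} is then multiplied by $R$.

\paragraph{Computational efficiency.}
The coordinates of Fact~\ref{fact:position} are fixed once for the norm. Given them, the server solves $T^2$ linear optimization problems over $K$. Each user solves one convex program, namely the one defining $N$ or its dual. Here and below we treat convex optimization over the norm as an exact oracle.

\section{From a Known Ball to an Unknown Cluster}\label{sec:main}

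Fix $0<\tau\le\Lambda/4$ and let $L=\lceil\log_2(\Lambda/\tau)\rceil$. We first find the cluster up to a constant factor, by repeatedly halving a ball that contains its center.

\subsection{Locating the Cluster}

\begin{algo}[$\Locate$]\leavevmode

\noindent Input: A database $\cD\in(\R^d)^n$, parameters $\Lambda,\tau$, and $\beta\in(0,1/2)$.

\noindent Operation: Let $y_0=0$ and $R_j=2\Lambda/2^j$. For $j=0,\dots,L-1$:
\begin{enumerate}
\item Compute $\lceil C\ln(L/\beta)\rceil$ candidates. For each one, draw $\lceil Cd\ln(2d)/\eps^2\rceil$ random unused users, clip their points to $B(y_j,R_j)$, and run $\HullAvg$ in this ball.
\item Let $y_{j+1}$ be a candidate in $B(y_j,2R_j)$ that is within $R_j/3$ of more than half of the candidates. If there is none, let $y_{j+1}=y_j$.
\end{enumerate}
Output $y_L$.
\end{algo}

\begin{theorem}[Privacy and utility of $\Locate$]\label{thm:locate}
Let $n\ge Cd\ln(2d)\cdot L\ln(L/\beta)/\eps^2$. Then $\Locate$ is $\eps$-LDP. If some ball $B(c,r)$ with $\norm c\le2\Lambda$ contains all but $n/400$ of the points, then $\norm{y_L-c}\le C(r+\tau)$ with probability at least $1-\beta$.
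\end{theorem}
\begin{proof}
Each user sends at most one sign, which gives privacy. The bound on $n$ ensures that at most half of the users are ever used. So at any time at most a $1/200$ fraction of the unused users lie outside $B(c,r)$.

Suppose that $\norm{y_j-c}\le R_j$ and $R_j\ge400r$. Consider one candidate $z$, conditioned on everything before it. Let $a$ be the average distance of its group's clipped points from $c$. By \eqref{eq:clip}, $\E a\le2r+R_j/100$. The deviation of these points, and the distance of their average from $c$, are both at most $a$. By Theorem~\ref{thm:hull} and the choice of the group size,
\[
\E\norm{z-c}\le2\,\E a+R_j/100\le R_j/25 .
\]
Hence $\norm{z-c}\le R_j/6$ with conditional probability at least $3/4$. By Azuma's inequality, with probability at least $1-\beta/L$ this holds for more than half of the candidates. Each of those qualifies in Step 2. Moreover, any candidate that qualifies is within $R_j/3+R_j/6=R_{j+1}$ of $c$.

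Let $j^*$ be the first $j\le L$ with $R_j<400r$, or $L$ if there is none. By induction, $\norm{y_{j^*}-c}\le R_{j^*}$ with probability at least $1-\beta$. The remaining steps move the point by at most $\sum_{j\ge j^*}2R_j\le4R_{j^*}$. Finally, $R_{j^*}\le\max\{400r,2\tau\}$.
\end{proof}

\subsection{The Optimal Factor}

\begin{algo}[$\LocalAvg$]\leavevmode

\noindent Input: A database $\cD\in B(0,\Lambda)^n$, parameters $\Lambda,\tau$, and $\gamma\in(0,1)$.

\noindent Operation (each step has privacy parameter $\eps/3$):
\begin{enumerate}
\item Let $y$ be the output of $\Locate$ with $\beta=0.03$.
\item For $0\le j\le L+4$, let $p_j$ be the fraction of points outside $B(y,2^j\tau)$. Assign each user an independent uniform index $j$. She sends a sign with mean $\kappa$ if her point is outside this ball, and with mean $0$ otherwise. Let $\hat p_j$ be $(L+5)/(\kappa n)$ times the sum of the signs with index $j$.

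Let $R=2^j\tau$ for the least $j$ with $\hat p_j\le2\gamma$, or for $j=L+4$ if there is none.
\item Clip all points to $B(y,R)$, and output the result of $\HullAvg$ in this ball.
\end{enumerate}
\end{algo}

\begin{theorem}[Aggregation in every norm]\label{thm:main}
Let $\eta\in(0,1)$ and
\[
n\ge C\cdot\frac{d\ln(2d)\cdot L\ln L}{\eps^2\eta^4}.
\]
For $\gamma$ a small enough constant multiple of $\eta$, $\LocalAvg$ is $\eps$-LDP, each user sends at most three bits, and for every $\cD\in B(0,\Lambda)^n$, with probability at least $0.9$ the output satisfies
\[
\norm{\hat y-\Avg(\cD)}\le(1+\eta)\,\dev(\cD)+\tau .
\]
\end{theorem}
\begin{proof}
Privacy follows by composing the three steps. Let $c$ attain $\dev(\cD)$, so that $\norm c\le2\Lambda$, and put $\mu=\dev(\cD)+\tau$. By Markov's inequality, $B(c,400\,\dev(\cD))$ misses at most $n/400$ points. Theorem~\ref{thm:locate} gives $\norm{y-c}\le C\mu$ with probability $0.97$.

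Each $\hat p_j$ has mean $p_j$ and is an average of $n$ independent terms of size $O(L/\eps)$ and variance $O(L/\eps^2)$. By Bernstein's inequality, $|\hat p_j-p_j|\le\gamma$ for all $j$ with probability $0.97$. Assume both events. Since $\norm y\le\sum_j2R_j\le8\Lambda$, we have $p_{L+4}=0$, so some index passes the test. The chosen index $j$ has $p_j\le3\gamma$, and either $j=0$ or $p_{j-1}>\gamma$. The average distance of the points from $y$ is at most $C\mu$. So in both cases $R\le C\mu/\gamma$.

Let $\tilde\cD=(\tilde x_i)$ be the clipped points. If $x_i$ was moved, then
\[
\norm{x_i-\tilde x_i}+\norm{\tilde x_i-c}\le(\norm{x_i-y}-R)+(R+\norm{y-c})\le\norm{x_i-c}+2\norm{y-c}.
\]
Otherwise the left side equals $\norm{x_i-c}$. Averaging over $i$ gives
\[
\norm{\Avg(\cD)-\Avg(\tilde\cD)}+\dev(\tilde\cD)\le\dev(\cD)+C\gamma\mu .
\]
By Theorem~\ref{thm:hull} and Markov's inequality, $\norm{\hat y-\Avg(\tilde\cD)}\le\dev(\tilde\cD)+\gamma^2R$ with probability $0.97$. The total error is at most $\dev(\cD)+C\gamma\mu\le\dev(\cD)+\eta\mu$.
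\end{proof}

\section{Aggregation in Few Rounds}\label{sec:rounds}

We use a one-round Euclidean subroutine, $\Center$. It computes coordinate-wise approximate medians by the standard method for range queries (see, e.g., \cite{CKS19}). The proof is in Appendix~\ref{app:center}.

\begin{lemma}\label{lem:center}
Let $0<\rho\le\Lambda'$, $\ell=\lceil\log_2(4d\Lambda'/\rho)\rceil$ and $m\ge Cd\ell^2(\ell+\ln(1/\beta))/\eps^2$. There is a one-round $\eps$-LDP protocol $\Center$, with one sign per user, such that the following holds. If the points $z_1,\dots,z_m$ satisfy $|z_i|\le\Lambda'$ and $|z_i-p|\le\rho$ for some $p$, then with probability $1-\beta$ its output $o$ satisfies $|o-p|\le3\rho$.
\end{lemma}

We scale the data so that the known radius of the cluster is $1$.

\begin{algo}[$\ProjectAvg$]\leavevmode

\noindent Input: A database $\cD\in B(0,\Lambda)^n$ and an integer $t\ge1$.

\noindent Operation: Split the users into $2t$ groups of size $m=\lfloor n/(2t)\rfloor$. Let $q=(2\omega)^{-1/(2^t-1)}$ and $\rho_j=q^{1-2^{t+1-j}}$. For $j=1,\dots,t$:
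\begin{enumerate}
\item If $j=1$, user $i$ sets $z_i=x_i$. Otherwise she lets $z_i$ be the Euclidean projection of $y_{j-1}$ onto $B(x_i,2(j-1))$.
\item Group $2j-1$ runs $\Center$ on the points $z_i$, with $\rho=\rho_j$, $\Lambda'=2\omega(\Lambda+2t)$ and $\beta=1/(20t)$. Let $o$ be the result.
\item Each user in group $2j$ sets $v_i=(z_i-o)/(4\rho_j)$, or $v_i=0$ if this vector has Euclidean length more than $1$. Let $y_j=o+\frac{4\rho_j}m\sum_i\Bit(v_i)$.
\end{enumerate}
Output $y_t$.
\end{algo}

\begin{theorem}[Privacy and utility of $\ProjectAvg$]\label{thm:project}
$\ProjectAvg$ is $\eps$-LDP, has $2t$ rounds, and uses one bit per user. Suppose that $\Lambda\ge1$, that $\cD$ lies in some ball of radius $1$, and that
\[
n\ge\frac{Ct^5}{\eps^2}\Big((d\ln(2d))^{1+\frac1{2^t-1}}+d\ln^3(2dt\Lambda)\Big).
\]
Then $\norm{y_t-\Avg(\cD)}\le2t+1$ with probability at least $0.9$.
\end{theorem}
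\begin{proof}
Only utility needs proof. Note that $\rho_1=2\omega$, $\rho_{j+1}^2=q\rho_j$ and $q\rho_t=1$, and that $1\le\rho_j\le2\omega$. We show by induction that in iteration $j$ the points $z_i$ of \emph{all} users lie in one Euclidean ball of radius $\rho_j$. For $j=1$ this is \eqref{eq:radius}, which also gives $|z_i|\le\Lambda'$ in every iteration.

Assume the statement for $j$. By Lemma~\ref{lem:center}, with probability $1-1/(20t)$ all $z_i$ satisfy $|z_i-o|\le4\rho_j$. In that case $y_j=p_j+e_j$, where $p_j$ is the average of the $z_i$ over group $2j$. By Claim~\ref{claim:bit}, $\E[\norm{e_j}+\norm{e_j}_*]\le16s\omega\rho_j/\sqrt m$. The bound on $n$ gives $\sqrt m\ge1280t^2s\omega/q$. So with probability $1-1/(20t)$,
\begin{equation}\label{eq:noise}
\norm{e_j}+\norm{e_j}_*\le q\rho_j/(4t).
\end{equation}
Each $z_i$ is within $2(j-1)$ of $x_i$, and $\cD$ has diameter at most $2$. Hence
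\begin{equation}\label{eq:common}
p_j\in B(x_i,2j)\quad\text{for every user } i.
\end{equation}
Let $z$ be the projection of $y_j$ onto $B(x_i,2j)$. By \eqref{eq:common} and the optimality condition for a projection, $\ip{y_j-z,\,p_j-z}\le0$. That is,
\[
|z-p_j|^2\le\ip{e_j,\,z-p_j}\le4j\norm{e_j}_*\le q\rho_j .
\]
For $j<t$ this says that the next points lie within Euclidean distance $\rho_{j+1}$ of $p_j$, completing the induction.

All of these events hold with probability at least $0.9$. Then \eqref{eq:noise} and \eqref{eq:common} give $\norm{y_t-x_i}\le2t+q\rho_t=2t+1$ for every $i$.
\end{proof}

For $t=\lceil\log_2\log_2(4d)\rceil$, the number of users is $\tilde O(d/\eps^2)$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Tools}

We prove each bound for a random database, so we may fix the public coins. The probability of a transcript $\pi$, or of a prefix consisting of whole rounds, then factors as $\prod_iq_i(\pi,x_i)$. Here $q_i(\pi,x)$ is the probability that user $i$, holding $x$, sends her messages in $\pi$ when the others send theirs. Call $\pi$ \emph{possible} if it has positive probability on some input. For possible $\pi$, privacy gives
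\begin{equation}\label{eq:ratio}
0<q_i(\pi,x)\le e^\eps q_i(\pi,x')\quad\text{for all } i,x,x'.
\end{equation}
By the factorization, independent inputs remain independent given $\pi$. A protocol defined on a ball is extended to $\R^d$ by replacing points outside the ball with $0$.

We use two information bounds, proved in Appendix~\ref{app:info}, and a standard form of Fano's inequality.

\begin{lemma}\label{lem:kl}
Let $P_\mu$ and $P_\nu$ be the laws of the transcript when the points are i.i.d.\ from $\mu$ and from $\nu$. Let $\Delta_i(\pi)=\E_\nu q_i(\pi,x)/\E_\mu q_i(\pi,x)-1$. Then $\KL(P_\mu\|P_\nu)\le3\sum_i\E_{\pi\sim P_\mu}\Delta_i(\pi)^2$.
\end{lemma}

\begin{lemma}\label{lem:fisher}
Let $x_i=V+\sigma Z_i+w_i$, where $V\sim\cN(0,R^2I)$, the vectors $w_i$ have arbitrary laws, and all of $V,Z_i,w_i$ are independent. Then the transcript $\Pi$ satisfies $I(V;\Pi)\le2n\eps^2R^2/\sigma^2$.
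\end{lemma}

\begin{fact}[Fano]\label{fact:fano}
Let $V$ and $V'$ be independent. Suppose that a set $E$ satisfies $\Pr_V[(V,v',\pi)\in E]\le e^{-h}$ for all fixed $v',\pi$. Then $\Pr[(V,V',\Pi)\in E]\le(I(V;\Pi\mid V')+\ln2)/h$.
\end{fact}

\subsection{The Number of Users}

\begin{proposition}[Every norm]\label{prop:every}
Let $\tau\le\Lambda/4$. In every norm, an $\eps$-LDP protocol that has error at most $\tau$ with probability $0.9$ on all $\cD\in B(0,\Lambda)^n$ with $\dev(\cD)=0$ needs $n=\Omega(d\log(\Lambda/\tau)/\eps^2)$.
\end{proposition}
\begin{proof}
Give all users the same uniformly random point $c\in B(0,\Lambda)$. In Lemma~\ref{lem:kl} we always have $|\Delta_i|\le e^\eps-1\le2\eps$, so $I(c;\Pi)\le12n\eps^2$. A fixed output is within $\tau$ of $c$ with probability at most $(\tau/\Lambda)^d$. Apply Fact~\ref{fact:fano}.
\end{proof}

The next bound is the known quadratic cost of $\ell_1$ estimation \cite{DJW18}, with the constant in the error made explicit. Since $\dev(\cD)\le1$ in the unit ball, it shows that the coefficient of $\dev(\cD)$ in Theorems~\ref{thm:hull} and~\ref{thm:main} cannot be lowered below $1$.

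\begin{proposition}[The factor $1$]\label{prop:l1}
Let $d\ge14/\eta^2$ and $n\ge400d/\eta^2$. An $\eps$-LDP protocol that has error at most $1-\eta$ with probability $0.9$ on all databases in the unit ball of $\ell_1^d$ needs $n=\Omega(\eta^2d^2/\eps^2)$.
\end{proposition}
\begin{proof}
Draw $\theta\in\{\pm1\}^d$ uniformly, and give each user $\theta_je_j$ for an independent uniform $j$. Flipping one coordinate of $\theta$ gives $|\Delta_i|\le2\eps/d$ in Lemma~\ref{lem:kl}. As the coordinates are independent, $I(\theta;\Pi)\le\sum_jI(\theta_j;\Pi\mid\theta_{-j})\le12n\eps^2/d$.

We have $\E\norm{\Avg(\cD)-\theta/d}_1\le\sqrt{d/n}\le\eta/20$. So with probability $0.8$ the output satisfies $\norm{\hat y-\theta/d}_1\le1-\eta/2$. Let $z_j$ be $d\hat y_j$ truncated to $[-1,1]$. Since $|d\hat y_j-\theta_j|\ge1-\theta_jz_j$, this event implies $\ip{\theta,z}\ge\eta d/2$. For fixed $z$ the latter has probability at most $e^{-\eta^2d/8}$. Apply Fact~\ref{fact:fano}.
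\end{proof}

\begin{proposition}[General metrics]\label{prop:metric}
For every integer $\alpha\ge1$ and all large enough $d$, there is a metric space on $2^d$ points with the following property. Suppose that an $\eps$-LDP protocol, given points in a ball of radius $1$, outputs with probability $0.9$ a point within $\alpha$ of its center. Then $n=\Omega(2^{d/(4\alpha)}/(d\eps^2))$.
\end{proposition}
\begin{proof}
Let $M=\lfloor2^{d/(4\alpha)}\rfloor$. By Hoeffding's inequality and a union bound, some multiset $U$ of $M$ elements of $\mathbb F_2^d$ has all nontrivial Fourier coefficients at most $\lambda=\sqrt{2(d+2)/M}<1$ in absolute value. Use the path metric of its Cayley graph, which is connected. Balls of radius $\alpha$ have at most $(M+1)^\alpha\le2^{d/2}$ points.

Let $c$ be uniform, let $\nu_c$ be uniform on $c+U$, and let $\mu$ be uniform on $\mathbb F_2^d$. For each possible $\pi$, Parseval's identity and \eqref{eq:ratio} give $\E_c\Delta_i(\pi)^2\le4\lambda^2\eps^2$. Hence $\E_c\KL(P_\mu\|P_{\nu_c})\le12n\lambda^2\eps^2$. Under $P_\mu$ the output is within $\alpha$ of $c$ with probability at most $2^{-d/2}$. Pinsker's inequality now forces $n\lambda^2\eps^2=\Omega(1)$.
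\end{proof}

\subsection{The Number of Rounds}

\begin{theorem}[Interaction is necessary]\label{thm:rounds}
Let $t\ge1$ and $A=d^{6^{-t}/12}$, and suppose that $A\ge Ct$. There is a norm on $\R^d$ with the following property. Let $1/d\le\eps\le1$ and $n\le Ad/\eps^2$. For every $t$-round $\eps$-LDP protocol there is a database $\cD\in B(0,d)^n$, contained in a ball of radius $1$, on which $\norm{\hat y-\Avg(\cD)}>A$ with probability at least $1/2$.
\end{theorem}

For $t=\lfloor\frac12\log_6\ln d\rfloor$ we have $A\ge\exp(\sqrt{\ln d}/12)$. This gives the $\Omega(\log\log d)$ bound stated in the introduction.

The proof uses the next lemma, proved in Appendix~\ref{app:code}. It provides a set of vectors that is small enough to fit inside our unit ball, yet imitates Gaussian noise around an unknown center.

\begin{lemma}\label{lem:code}
Let $d\ge C$ and $48\le\sigma\le d^{1/12}$, and let $V\sim\cN(0,\sigma^8I)$. There are a multiset $U$ of $\lceil e^{d/\sigma^2}\rceil$ vectors of Euclidean length at most $2\sigma\sqrt d$, and a set $H\subseteq\R^d$ with $\Pr[V\notin H]\le d^{-1/2}$, such that every measurable $\varphi\colon\R^d\to[0,1]$ satisfies
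\[
\E_V\Big[\mathbf 1_H(V)\,\big|\E_{Z,u}\,\varphi(V+Z+u)-\E_{Z,Z'}\,\varphi(V+Z+\sigma Z')\big|\Big]\le e^{-d/(10\sigma^2)},
\]
where $u$ is uniform in $U$.
\end{lemma}

\paragraph{The norm.}
For $1\le j\le t+1$ let $\sigma_j=A^{6^{t+1-j}}$. Thus $\sigma_1=d^{1/12}$, $\sigma_{j-1}=\sigma_j^6$ and $\sigma_{t+1}=A$. For $j\le t$, let $U_j$ and $H_j$ be given by Lemma~\ref{lem:code} with $\sigma=\sigma_j$. The unit ball is
\[
K=(t+2)\cdot\conv\big(\sqrt d\,B_2\cup\pm U_1\cup\dots\cup\pm U_t\big).
\]

\paragraph{The database.}
Draw independent vectors $c_j\sim\cN(0,\sigma_j^8I)$ for $1\le j\le t+1$, and let $c$ be their sum. We write $c_{-j}$ for all of these vectors except $c_j$. User $i$ receives
\[
x_i=c+Z_i+u_{i,1}+\dots+u_{i,t},
\]
where the $u_{i,j}$ are independent and uniform in $U_j$. Recall that $\Pr[|Z|>2\sqrt d]\le e^{-d/2}$, and note that $n\le d^4$. So with probability at least $0.99$ we have $\norm{x_i-c}\le1$ for all $i$ and $\norm c\le4d^{1/3}$. The database is then as required.

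Call this the \emph{real} experiment. In \emph{experiment $j$}, for $j\le t$, every $u_{i,j}$ is replaced by an independent $\cN(0,\sigma_j^2I)$ vector, and nothing else changes. Applying Lemma~\ref{lem:fisher} with $c_{-j}$ fixed shows that in experiment $j-1$,
\begin{equation}\label{eq:info}
I(c_j;\Pi\mid c_{-j})\le2Ad\,\sigma_j^8/\sigma_{j-1}^2=2Ad/\sigma_j^4\qquad(2\le j\le t+1).
\end{equation}

Let $\Pi_j$ be the first $j$ rounds of the transcript. Let $\delta_j$ be the total variation distance between the laws of $(c_1,\dots,c_{t+1},\Pi_j)$ in the real experiment and in experiment $j$. Put $\delta_0=0$.

\begin{claim}\label{claim:hybrid}
For $1\le j\le t$ we have $\delta_j\le\delta_{j-1}+40A/\sigma_j^2+Cd^{-1/2}$.
\end{claim}
\begin{proof}
Fix a possible prefix $\pi$ of $j-1$ rounds, a round $k\le j$, and a user $i$. Let $\pi'$ be the first $k-1$ rounds of $\pi$. For a message $a$, let $\varphi_a(x)$ be the probability that the user, holding $x$, sends her messages in $\pi'$ and then $a$, divided by $\sup_{x'}q_i(\pi',x')$. By \eqref{eq:ratio},
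\begin{equation}\label{eq:phi}
e^{-\eps}\le\sum_a\varphi_a(x)\le1\ \text{ for all } x,\qquad\sum_a\sup_x\varphi_a(x)\le e^\eps\le3 .
\end{equation}
Given $c_1,\dots,c_{t+1}$ and $\pi'$, in either experiment the messages of round $k$ are independent, and user $i$ sends $a$ with probability proportional to $\E\varphi_a(x_i)$. This expectation is over her noise only. Define
\[
\Gamma_{k,i}=\sum_a\big|\E_{\mathrm{real}}\,\varphi_a(x_i)-\E_{\mathrm{exp.}\,j}\,\varphi_a(x_i)\big|,\qquad S_k=\sum_{k'\le k}\sum_i\Gamma_{k',i}.
\]
By \eqref{eq:phi}, the two laws of her message are within $3\Gamma_{k,i}$ in total variation. The quantity $S_k$ depends only on $c$ and the first $k-1$ rounds.

Couple the two experiments round by round, with the same $c_1,\dots,c_{t+1}$. If they agree before round $k$, they disagree in it with probability at most $3(S_k-S_{k-1})$. Evaluate the $S_k$ along the real execution. The probability that the first disagreement occurs in a round with $S_k\le1/d$ is at most
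\[
\E_{\mathrm{real}}\sum_{k\le j}3(S_k-S_{k-1})\,\mathbf 1\{S_k\le1/d\}\le3/d .
\]
Let $E$ be the event that $c_j\in H_j$ and $S_j>1/d$. We have shown that
\[
\delta_j\le\Pr\nolimits_{\mathrm{real}}[E]+d^{-1/2}+3/d .
\]

Now fix $\pi$ and $c_{-j}$. Apply Lemma~\ref{lem:code} to each nonzero $\varphi_a$ divided by its supremum, after shifting it by $c-c_j$ and averaging it over the noise vectors $u_{i,j'}$ with $j'\ne j$. With \eqref{eq:phi} this gives $\E_{c_j}[\mathbf 1_{H_j}(c_j)\,S_j]\le3tn\,e^{-d/(10\sigma_j^2)}$. By Markov's inequality, and since $d/\sigma_j^2\ge d^{5/6}$,
\[
\Pr\nolimits_{c_j}[E]\le3tnd\,e^{-d/(10\sigma_j^2)}\le e^{-d/(20\sigma_j^2)} .
\]
For $j=1$ the prefix is empty, and the claim follows. For $j\ge2$, Fact~\ref{fact:fano} and \eqref{eq:info} bound the probability of $E$ in experiment $j-1$ by
\[
\frac{2Ad/\sigma_j^4+1}{d/(20\sigma_j^2)}\le\frac{40A}{\sigma_j^2}+20d^{-5/6}.
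\]
The event $E$ is determined by $(c_1,\dots,c_{t+1},\Pi_{j-1})$. So its real probability is larger by at most $\delta_{j-1}$.
\end{proof}

\begin{claim}\label{claim:smallball}
For every fixed $y$ we have $\Pr[\norm{c_{t+1}-y}\le A+1]\le e^{-d}$.
\end{claim}
\begin{proof}
The standard bound on Gaussian maxima gives
\[
\E\max_{u\in\pm U_j}\ip{u,Z}\le2\sigma_j\sqrt d\cdot\sqrt{2\ln(2|U_j|)}\le4d .
\]
Hence $\E\norm Z_*\le(t+2)(1+4t)d\le15t^2d$. Urysohn's inequality \cite[Chapter 1]{Pis89} states that $\vol(K)\le\vol(B_2)\,(\E\norm Z_*/\E|Z|)^d$. We have $\vol(B_2)\le(2\pi e/d)^{d/2}$ and $\E|Z|\ge\sqrt{d/2}$, and the density of $c_{t+1}$ is at most $(2\pi A^8)^{-d/2}$. So the probability is at most $(35t^2(A+1)/A^4)^d\le e^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
By Claim~\ref{claim:smallball}, Fact~\ref{fact:fano} and \eqref{eq:info}, in experiment $t$ the event $\norm{\hat y-c}\le A+1$ has probability at most $2/A^3+1/d$. By Claim~\ref{claim:hybrid}, $\delta_t\le40t/A^{11}+Ctd^{-1/2}$. Since $A\ge Ct$ and $d\ge A^{72}$, the event has probability at most $0.1$ in the real experiment. This holds for every fixing of the public coins.

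On the other hand, suppose that the protocol has error at most $A$ with probability more than $1/2$ on every database of the required form. Then the event has probability at least $0.49$, a contradiction.
\end{proof}

\section{Applications}

\begin{corollary}[Black-box estimation]\label{cor:blackbox}
Let $\theta(P)\in B(0,\Lambda)$ be a parameter of a distribution $P$, and let $0<\alpha\le\Lambda/4$. Suppose that an estimator, given $m$ samples from $P$, is within $\alpha$ of $\theta(P)$ with probability $0.999$. Then $n=\tilde O(d\log(\Lambda/\alpha)/\eps^2)$ users, each holding $m$ independent samples and sending at most one bit, can estimate $\theta(P)$ within $O(\alpha)$ with probability $0.9$. The protocol is $\eps$-LDP with respect to replacing all samples of a user.
\end{corollary}
\begin{proof}
Each user applies the estimator to her samples. By Hoeffding's inequality, with probability $0.95$ at most $n/400$ of the results lie outside $B(\theta(P),\alpha)$. Apply Theorem~\ref{thm:locate} with $\tau=\alpha$ and $\beta=0.05$.
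\end{proof}

\begin{corollary}[Geometric median]\label{cor:median}
In the setting of Theorem~\ref{thm:main}, with probability $0.9$ we have $\frac1n\sum_i\norm{x_i-\hat y}\le(3+\eta)\,\dev(\cD)+\tau$.
\end{corollary}
\begin{proof}
If $c$ attains $\dev(\cD)$, then $\norm{\Avg(\cD)-c}\le\dev(\cD)$. Apply the triangle inequality through $c$ and $\Avg(\cD)$.
\end{proof}

\section{Conclusion}

Up to logarithmic factors, the number of users needed for locally private aggregation depends only on the dimension of the normed space. The choice of norm affects the number of rounds, and the cost of estimating the average more accurately than the spread of the data.

Three gaps remain. Our protocol with $O(\log\log d)$ rounds has error $O(r\log\log d)$, and we do not know whether error $O(r)$ is possible with as few rounds and users. The upper and lower bounds of Theorem~\ref{thm:intro-rounds} decay with different bases in the exponent. Finally, we do not know whether the factor $\log d$ in Theorem~\ref{thm:main}, which comes from Fact~\ref{fact:position}, is necessary.

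\appendix
\section{Missing Proofs}

\subsection{Proving Lemma~\ref{lem:center}}\label{app:center}

Split $[-\Lambda',\Lambda']$ into $2^\ell$ equal cells, each of length at most $\rho/\sqrt d$. Every proper prefix of the cells is a disjoint union of dyadic intervals, with at most one from each of the levels $1,\dots,\ell$.

Each user $i$ is publicly and independently assigned a uniform coordinate $k_i$, a uniform level, and pairwise independent uniform signs $h_i(J)$ for the intervals $J$ of that level. She sends a sign $b_i$ with mean $\kappa h_i(J_i)$, where $J_i$ is the interval of her level that contains $z_{i,k_i}$.

Fix a coordinate $k$ and a proper prefix $P$. If $k_i=k$ and $P$ has a piece $J$ at the level of user $i$, let $Y_i=(d\ell/\kappa)\,b_ih_i(J)$. Otherwise let $Y_i=0$. Then
\[
\E Y_i=\mathbf 1\{z_{i,k}\in P\},\qquad|Y_i|\le d\ell/\kappa,\qquad\E Y_i^2\le d\ell^2/\kappa^2 .
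\]
By Bernstein's inequality and a union bound over at most $d2^\ell\le4^\ell$ pairs $(k,P)$, with probability $1-\beta$ the averages of the $Y_i$ estimate all prefix frequencies within $1/4$. The full prefix is given the estimate $1$.

Let $o_k$ be the midpoint of the first cell at which the estimate reaches $1/2$. At least a quarter of the values $z_{i,k}$ lie in this cell or to its left, and at least a quarter lie in it or to its right. Therefore
\[
|o_k-p_k|\le\frac\rho{\sqrt d}+2\Big(\frac1m\sum_i(z_{i,k}-p_k)^2\Big)^{1/2}.
\]
Taking the Euclidean norm over $k$ gives $|o-p|\le3\rho$. \qed

\subsection{Proving Lemmas~\ref{lem:kl} and~\ref{lem:fisher}}\label{app:info}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
The factorization gives $P_\nu(\pi)/P_\mu(\pi)=\prod_i(1+\Delta_i(\pi))$. Also, $P_\mu(\pi)(1+\Delta_i(\pi))$ is the law of the transcript when only user $i$ samples from $\nu$. Hence $\E_{P_\mu}\Delta_i=0$. By \eqref{eq:ratio}, $1+\Delta_i\ge1/e$, and so
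\[
-\ln(1+\Delta_i)\le-\Delta_i+\frac{\Delta_i^2}{1+\Delta_i}\le-\Delta_i+3\Delta_i^2 .
\]
Take expectations and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Given $V=v$, a possible transcript has probability $P_v(\pi)=\prod_iQ_i$, where $Q_i=\E\,q_i(\pi,v+\sigma Z_i+w_i)$. Differentiating the Gaussian density gives
\[
\sigma\nabla_v\ln Q_i=\E\big[Z_i\,q_i(\pi,x_i)/Q_i\big]=\E[Z_i\mid\pi,v]=:a_i(\pi).
\]
For a unit vector $\theta$ we have $\ip{\theta,a_i}=\E[\ip{\theta,Z_i}(q_i/Q_i-1)]$. So $|a_i|\le2\eps$ by \eqref{eq:ratio}. The $Z_i$ are independent given $(\pi,v)$, so for $i\ne i'$,
\[
\E_{\pi\sim P_v}\ip{a_i,a_{i'}}=\E\ip{Z_i,Z_{i'}}=0 .
\]
Hence $\E_{\pi\sim P_v}|\nabla_v\ln P_v(\pi)|^2\le4n\eps^2/\sigma^2$ for every $v$.

The Gaussian logarithmic Sobolev inequality \cite[Chapter 5]{BLM13} states that a smooth positive $f$ satisfies
\[
\E\Big[f(V)\ln\frac{f(V)}{\E f(V)}\Big]\le\frac{R^2}2\,\E\frac{|\nabla f(V)|^2}{f(V)} .
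\]
Apply it to $f(v)=P_v(\pi)$ and sum over $\pi$. The left sides sum to $I(V;\Pi)$, and the right sides sum to at most $2n\eps^2R^2/\sigma^2$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:code}}\label{app:code}

\paragraph{Choosing $U$.}
Let $M=\lceil e^{d/\sigma^2}\rceil$ and $\lambda=e^{-d/(4\sigma^2)}$, and draw the $M$ vectors independently from $\cN(0,\sigma^2I)$. All have length at most $2\sigma\sqrt d$, except with probability $Me^{-d/2}<1/2$. Put
\[
\psi(\xi)=\frac1M\sum_{u\in U}e^{\mathrm i\ip{\xi,u}}-e^{-\sigma^2|\xi|^2/2}.
\]
For fixed $\xi$, Hoeffding's inequality gives $\Pr[|\psi(\xi)|>\lambda/2]\le4e^{-M\lambda^2/32}$. The ball $\sqrt d\,B_2$ has a net of mesh $\lambda/(6\sigma\sqrt d)$ and size $e^{O(d^2)}$, while $M\lambda^2\ge\exp(d^{5/6}/2)$. So some $U$ satisfies the length bound and has $|\psi|\le\lambda/2$ on the net. For this $U$ the function $\psi$ is $3\sigma\sqrt d$-Lipschitz, and hence $|\psi|\le\lambda$ on $\sqrt d\,B_2$. Outside this ball, $e^{-|\xi|^2/2}|\psi(\xi)|\le2e^{-d/2}\le\lambda$. Thus
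\begin{equation}\label{eq:fourier}
e^{-|\xi|^2/2}\,|\psi(\xi)|\le\lambda\quad\text{for all }\xi\in\R^d .
\end{equation}
The left side is the absolute difference between the characteristic functions of $Z+u$ and $Z+\sigma Z'$.

\paragraph{Choosing $H$.}
Let $R=\sigma^4$ and $\zeta=4/\sigma^3$, and let $H$ be the set of $v$ with $(1-\zeta)R\sqrt d\le|v|\le(1+\zeta)R\sqrt d$. We have $\E(|Z|-\sqrt d)^2\le\E(|Z|^2-d)^2/d=2$. Hence $\Pr[V\notin H]\le2/(\zeta^2d)\le d^{-1/2}$.

\paragraph{The estimate.}
Let $B$ be the Euclidean ball of radius $(1+2\zeta)R\sqrt d$, and let $\tilde\varphi=\varphi\cdot\mathbf 1_B$. Each of $Z+u$ and $Z+\sigma Z'$ has length at most $4\sigma\sqrt d=\zeta R\sqrt d$, except with probability $2e^{-d/2}$. So for $v\in H$, replacing $\varphi$ by $\tilde\varphi$ changes the difference in the lemma by at most $4e^{-d/2}$. Let
\[
f(v)=\E\tilde\varphi(v+Z+u)-\E\tilde\varphi(v+Z+\sigma Z').
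\]
By Plancherel's theorem and \eqref{eq:fourier},
\[
\int f^2\le\lambda^2\,\vol(B)\le\lambda^2(2\pi eR^2)^{d/2}e^{2\zeta d}.
\]
On $H$, the density of $V$ is at most $(2\pi R^2)^{-d/2}e^{-(1-2\zeta)d/2}$. Hence $\E[\mathbf 1_H(V)f(V)^2]\le\lambda^2e^{3\zeta d}$. Since $\sigma\ge48$, we have $3\zeta/2\le1/(8\sigma^2)$. By Cauchy--Schwarz, the quantity in the lemma is at most
\[
e^{-d/(8\sigma^2)}+4e^{-d/2}\le e^{-d/(10\sigma^2)} . \tag*{\qedsymbol}
\]

\end{document}
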